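\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Indefinite Riccati inequalities]{Solution sets of indefinite matrix Riccati inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kissi characterized the solvability of the complex strict Riccati inequality with an indefinite quadratic term by the nonnegativity of an integer-valued function $s(\omega)$. We strengthen this criterion to an exact count of the connected components of the solution set, for real and for complex data, with no controllability assumption. If $s\ge0$ and $s\not\equiv0$, the complex solution set is connected, and the real one has one or two components according as $s(0)>0$ or $s(0)=0$. If $s\equiv0$, the count is given by a matrix sign function. When solutions at infinity are admitted, $s$ determines the whole homotopy type. We also show that a solvable inequality has a stabilizing solution exactly when the pair formed by its linear and quadratic coefficients is stabilizable.
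\end{abstract}

\maketitle

\section{Introduction and Problem statement}

We study the strict Riccati inequality
\begin{equation}\label{ric}
\cR(H):=HA+A^*H+G-HQH<0 .
\end{equation}
The matrices $A$, $G=G^*$ and $Q=Q^*$ belong to $\F^{n\times n}$, where $\F=\R$ or $\C$, and are otherwise arbitrary. In control problems $Q=B\Gamma^{-1}B^*$, and in $H_\infty$ control this matrix is usually indefinite. Let $\cH$ be the set of Hermitian solutions $H\in\F^{n\times n}$. A solution is \emph{stabilizing} if $A-QH$ is Hurwitz, and \emph{anti-stabilizing} if $-(A-QH)$ is Hurwitz. We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues.

For $Q\le0$ the set $\cH$ is convex, and the Kalman--Yakubovich lemma decides whether it is empty. The structure of such convex solution sets is studied in \cite{Wi,Sc,DP,MX}, and the geometry of the Riccati equation in \cite{Sh}. For other $Q$ even connectedness can fail, as $1-H^2<0$ shows.

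The closest earlier work is that of Kissi \cite{Ki}, who assumes that $(A,B)$ is controllable and that $A$ has no imaginary eigenvalues. He builds an integer-valued function $s(\omega)$ from the Jordan blocks of the Hamiltonian matrix. His main theorem states that \eqref{ric} has a complex solution if and only if $s\ge0$ on $\R$. We check in Section 2 that
\begin{equation}\label{s}
s(\omega)=n_-\bigl(M(\omega)\bigr)-n,\qquad
M(\omega)=\begin{pmatrix}G&A^*+i\omega I\\ A-i\omega I&-Q\end{pmatrix},
\end{equation}
and we take \eqref{s} as the definition. In this form the complex criterion can also be deduced from the theorem of Li and Sze \cite{LS} on common neutral subspaces of two Hermitian forms. We claim no novelty for it.

The criterion tells us when the number of connected components of $\cH$ is zero. Our main result, Theorem \ref{main}, gives this number in every case:
\begin{equation}\label{table}
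\begin{array}{l|c|c}
 &\F=\C&\F=\R\\ \hline
s(\omega)<0\text{ for some }\omega&0&0\\
s\ge0,\ s(0)>0&1&1\\
s\ge0,\ s(0)=0,\ s\not\equiv0&1&2\\
s\equiv0&d+1&d+1
\end{array}
\end{equation}
Here $d\in\{0,\dots,n\}$ is the negative index of a block of a matrix sign function. The theorem also gives the fundamental groups of the components for $\F=\C$. It rests on Theorem \ref{type}, which finds the homotopy type of $\cH$ completed by its points at infinity. Finally, Theorem \ref{stab} answers the question with which \cite{Ki} opens, on the existence of stabilizing and anti-stabilizing solutions. The proofs use neither Kissi's theorem nor that of Li and Sze.

Several ideas are borrowed. Agrachev \cite{Ag} used the index function of a family of quadratic forms to study the topology of sets of vectors, whereas we deal with sets of Lagrangian subspaces. Semidefinite perturbations and Krein types are the tools of \cite{Ki}. The flow in Section 5 is a two-sided variant of the Toda and sorting flows \cite{DNT,Br}. Its attractor is described by Olson's spectral order \cite{Ol}, and in the complex case is a torus bundle over a partition variety \cite{Di}. The covering space in that section is the one defined by the Maslov index \cite{Ar}. For a different nonconvex set, that of full-order $H_\infty$ controllers, Hu and Zheng \cite{HZ} proved by a convexifying substitution that there are at most two components.

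\section{Hamiltonian matrices}

Put
\[
R=\begin{pmatrix}A&-Q\\-G&-A^*\end{pmatrix},\quad
J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\quad M=JR,\quad K=iJ .
\]
The matrices $M$ and $K$ are Hermitian, and $M(\omega)=M-\omega K=J(R-i\omega I)$. For standard facts on such matrices see \cite{LR,GLR}.

An $n$-dimensional subspace $L\subset\F^{2n}$ is \emph{Lagrangian} if $z^*Jz'=0$ for all $z,z'\in L$. These subspaces form a compact manifold. Let $V=\{(0,y):y\in\F^n\}$. The Lagrangian subspaces with $\dim(L\cap V)=k$ form a submanifold $\Sigma_k$. Locally it is given by the vanishing of a Hermitian $k\times k$ matrix, so its real codimension is
\begin{equation}\label{codim}
k^2\quad(\F=\C),\qquad k(k+1)/2\quad(\F=\R).
\end{equation}
The points of $\Sigma_0$ are the graphs $\{(x,Hx)\}$ of Hermitian matrices, and on such a graph $z^*Mz=x^*\cR(H)x$. Hence $\cH$ is identified with the open dense subset $\cL\cap\Sigma_0$ of
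\[
\cL=\{L\text{ Lagrangian}: M\text{ is negative definite on }L\}.
\]
The other points of $\cL$ are the \emph{solutions at infinity}. The form $M$ equals $-Q$ on $V$, and therefore
\begin{equation}\label{nplus}
\dim(L\cap V)\le n_+(Q)\quad(L\in\cL),\qquad s(\omega)\le n_+(Q).
\end{equation}

To compare \eqref{s} with \cite{Ki}, take a Jordan block of $R$ of size $k$ with eigenvalue $i\omega_0$ and index $\kappa=\pm1$, in the canonical basis of \cite[Section 5]{Ki}. The form $M(\omega)$ is anti-triangular in this basis, and it has $\lfloor k/2\rfloor$ negative squares, with two exceptions. It has one more if $k$ is odd and $\kappa(\omega-\omega_0)>0$. It has one fewer if $k$ is even, $\kappa=-1$ and $\omega=\omega_0$. The nonimaginary eigenvalues contribute a constant, and \eqref{s} vanishes for large $|\omega|$. Summation gives the function $m_+-m_--m_0$ of \cite{Ki}.

There is also a frequency domain formula. Let $Q=B\Gamma^{-1}B^*$, and let $A_\omega=A-i\omega I$ be invertible. The Schur complements of the last diagonal block and of the leading $2n\times2n$ block in
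\[
\begin{pmatrix}G&A_\omega^*&0\\ A_\omega&0&B\\0&B^*&\Gamma\end{pmatrix}
\]
are $M(\omega)$ and $\pi(i\omega)=\Gamma+(A_\omega^{-1}B)^*GA_\omega^{-1}B$. Hence
\begin{equation}\label{popov}
s(\omega)=n_-(\pi(i\omega))-n_-(\Gamma).
\end{equation}

Let $\omega_1<\dots<\omega_r$ be the real points at which $M(\omega)$ is singular. The function $s$ is constant between them and is lower semicontinuous.

\begin{definition}
The \emph{word} of $s$ is obtained by writing, for $l=1,\dots,r$ in turn, $s(\omega_l-0)-s(\omega_l)$ minus signs followed by $s(\omega_l+0)-s(\omega_l)$ plus signs. It contains the same number $N$ of signs of each kind. Let $m_k$ be the number of plus signs before the $k$th minus sign, and let $h_k=m_k-k+1$. Put
\[
\cT_\C=\{U\in U(N):u_{jk}=0\text{ for }j>m_k\},
\]
and for real data put $\cT_\R=\{U\in\cT_\C:u_{jk}=u_{N+1-k,\,N+1-j}\}$. For $N=0$ these sets are points.
\end{definition}

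The number $h_k$ is the partial sum of the word just before its $k$th minus sign. Thus $s\ge0$ if and only if all $h_k\ge1$, and $s\equiv0$ if and only if $N=0$. For $h\ge1$ let $c_h$ be the number of component intervals of the open set $\{\omega:s(\omega)\ge h\}$. Counting their right endpoints, we get $c_h=\#\{k:h_k=h\}$.

\section{Special transformations}

We call $R$ \emph{regular} if the form $K$ is definite on $\ker(R-i\omega I)$ for every imaginary eigenvalue $i\omega$. Our first transformation replaces $(G,Q)$ by $(G+\epsilon I,Q-\epsilon I)$, that is, $M$ by $M+\epsilon I$. We mark the resulting objects by the subscript $\epsilon$.

\begin{lemma}\label{shift}
For all sufficiently small $\epsilon>0$ the matrix $R_\epsilon$ is regular, the functions $s_\epsilon$ and $s$ have the same word and the same value at $0$, and the inclusions $\cL_\epsilon\subset\cL$ and $\cH_\epsilon\subset\cH$ are homotopy equivalences.
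\end{lemma}

\begin{proof}
By Rellich's theorem \cite[II.6]{Ka}, $M(\omega)$ has eigenvalues $\mu_j(\omega)$ and orthonormal eigenvectors $v_j(\omega)$ that are analytic on $\R$. Differentiating $M(\omega)v_j=\mu_jv_j$, we get
\begin{equation}\label{der}
v_k^*Kv_j=-\mu_j'\delta_{jk}\quad\text{at points where }\mu_j=\mu_k .
\end{equation}
Since $|\mu_j(\omega)|\ge|\omega|-\|M\|$, no $\mu_j$ is constant, and for small $\epsilon$ all roots of $\mu_j=-\epsilon$ are close to zeros of $\mu_j$.

Exactly $s(\omega_l-0)-s(\omega_l)$ branches vanish at $\omega_l$ and are negative just to its left. Each of them crosses the level $-\epsilon$ once on that side, with $\mu_j'>0$. Likewise, $s(\omega_l+0)-s(\omega_l)$ branches cross it once just to the right of $\omega_l$, with $\mu_j'<0$. There are no other crossings. So the word is unchanged, and \eqref{der} gives regularity. Also $n_-(M+\epsilon I)=n_-(M)$ for small $\epsilon$.

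The function $g(L)=\min\{-z^*Mz:z\in L,\ |z|=1\}$ is continuous and semialgebraic, and $\cL_\epsilon=\{g>\epsilon\}$. By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, such a function is a trivial fibration over some interval $(0,\epsilon_0)$. For $\epsilon<\epsilon_1<\epsilon_0$, both $\cL$ and $\cL_\epsilon$ therefore deformation retract onto $\{g\ge\epsilon_1\}$. The same argument applies to the restriction of $g$ to $\cH$.
\end{proof}

The second transformation separates the imaginary eigenvalues from the others. Let $R$ be regular. Write $\F^{2n}=E^s\oplus E^u\oplus E^c$, where the summands are the spectral subspaces for the open left half-plane, the open right half-plane and the imaginary axis. The first two are $J$-neutral, dual to each other and $J$-orthogonal to the third. Hence there are coordinates $z=(x,p,c)$ over $\F$ in which
\begin{equation}\label{split}
z^*Jz'=p^*x'-x^*p'+c^*J_cc',\qquad z^*Mz=2\operatorname{Re}p^*\Lambda x+c^*M_cc .
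\end{equation}
Here $\Lambda$ is Hurwitz, of some order $q$, and $J_c$ has the same block form as $J$.

The imaginary eigenvalues are semisimple. Indeed, an eigenvector of the form $z=(R-i\omega I)z'$ for $i\omega$ would satisfy $z^*Jz=z^*M(\omega)z'=0$. So the complex span of $E^c$ has a basis $e_j,e_k'$ in which $K=\diag(I,-I)$, with blocks of equal size, and
\[
Re_j=i\alpha_je_j,\qquad Re_k'=i\beta_ke_k',\qquad \alpha_j\ne\beta_k\ \text{ for all }j,k.
\]
Let $D_\alpha=\diag(\alpha_j)$ and $D_\beta=\diag(\beta_k)$. In this basis the form $M(\omega)$ is $\diag(D_\alpha-\omega I,\ \omega I-D_\beta)$, while on $E^s\oplus E^u$ it has $q$ negative squares. Thus
\[
s(\omega)=\#\{j:\alpha_j<\omega\}-\#\{k:\beta_k\le\omega\}.
\]
The word has a plus sign for each $\alpha_j$ and a minus sign for each $\beta_k$, and $N=n-q$.

The complex Lagrangian subspaces of $E^c$ are $L_U=\{(Uy,y)\}$ with $U\in U(N)$. If $\F=\C$, we order both $\alpha_j$ and $\beta_k$ increasingly. If $\F=\R$, we order the $\alpha_j$ increasingly and take $e_k'=\bar e_k$. Then $\beta_k=-\alpha_k$, and $L_U$ is real exactly when $U=U^T$. Define
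\begin{align*}
\cS&=\{U\in U(N):U^*D_\alpha U<D_\beta\},\\
\cT&=\{U\in U(N):u_{jk}=0\text{ whenever }\alpha_j>\beta_k\},
\end{align*}
\emph{with the additional condition $U=U^T$ in both sets if $\F=\R$}. The inequality defining $\cS$ says that $M$ is negative definite on $L_U$. The set $\cT$ is $\cT_\F$, with the order of the columns reversed in the real case.

\begin{lemma}\label{reduce}
If $R$ is regular, there is a Lagrangian subspace $L_0$ of $E^s\oplus E^u$ such that $U\mapsto L_0\oplus L_U$ is a homotopy equivalence from $\cS$ to $\cL$.
\end{lemma}

\begin{proof}
The form $M$ vanishes on $E^u$, so $L\cap E^u=0$ for $L\in\cL$. Consider any Lagrangian $L$ with $L\cap E^u=0$. Taking $J$-orthogonal complements, we see that $L$ projects onto the $x$-space. Hence $L\cap\{x=0\}$ has dimension $N$, and it projects isomorphically onto a Lagrangian subspace $L_c$ of $E^c$. The subspace $J_cL_c$ is a Lagrangian complement of $L_c$. By \eqref{split}, the subspaces $L$ with a given $L_c$ are exactly
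\[
\{(x,\ Xx+Z^*J_c\ell,\ Zx+\ell):x\in\F^q,\ \ell\in L_c\},
\]
where $X=X^*$ and the linear map $Z:\F^q\to J_cL_c$ are arbitrary and are determined by $L$.

In the variables $(x,\ell)$, the $\ell$-block of the form $M$ is $M_c|_{L_c}$. The matrix $X$ occurs only in the $x$-block, through $X\Lambda+\Lambda^*X$. So $L\in\cL$ if and only if $M_c|_{L_c}<0$ and the Schur complement
\[
Y=X\Lambda+\Lambda^*X+Y_0(L_c,Z)
\]
is negative definite. Here $Y_0$ is continuous and $Y_0(L_c,0)=0$.

The map $X\mapsto X\Lambda+\Lambda^*X$ is invertible. Therefore $L\mapsto((L_c,Z),Y)$ identifies $\cL$ with the product of a vector bundle over $\cS$ and the cone of negative definite matrices. This space deformation retracts onto the set $\{Z=0,\ Y=-I\}$, which has the stated form.
\end{proof}

\section{Special case}

This section treats matrices $R$ without imaginary eigenvalues. We begin with a lemma that will be used in the general case as well.

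\begin{lemma}\label{flow}
Let $\phi_t$, $t\in\R$, be a smooth flow on a manifold $\cN$. Let $f\le g$ be continuous functions, each of which is strictly increasing and has a zero along every orbit.

(a) The inclusions of $\{f<0\}$ and $\{f>0\}$ in $\cN$ are homotopy equivalences.

(b) Let $\{f=g=0\}$ be contained in countably many submanifolds of codimension at least $3$. Then the inclusion $\{f<0<g\}\subset\cN$ induces a bijection of components. If the codimensions are at least $4$, it also induces isomorphisms of fundamental groups. If $\{f=g=0\}$ is empty, it is a homotopy equivalence.
\end{lemma}

\begin{proof}
Let $\tau_f(x)\ge\tau_g(x)$ be the times at which $f(\phi_tx)$ and $g(\phi_tx)$ vanish. They are continuous by strict monotonicity. For (a), move $x$ along its orbit for the time $\min(0,\tau_f-1)$ or $\max(0,\tau_f+1)$, respectively.

For (b), let $\mathcal Z$ be the closed set $\{\tau_f=\tau_g\}$. Moving $x$ for the time $(\tau_f+\tau_g)/2$ deforms $\cN\setminus\mathcal Z$ into $\{f<0<g\}=\{\tau_g<0<\tau_f\}$, and keeps the latter set inside itself. So the inclusion of this set in $\cN\setminus\mathcal Z$ is a homotopy equivalence.

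The set $\mathcal Z$ is the union of the orbits through $\{f=g=0\}$. It is thus covered by countably many smooth images of manifolds of dimension at most $\dim\cN-2$, or at most $\dim\cN-3$ under the second assumption. By transversality, paths with ends outside $\mathcal Z$ can be moved off $\mathcal Z$ with their ends fixed. Under the second assumption the same holds for homotopies of such paths. Under the third, $\mathcal Z$ is empty.
\end{proof}

Suppose that $R$ has no imaginary eigenvalues. Let $S$ be its matrix sign, equal to $-I$ on $E^s$ and to $I$ on $E^u$. Let $S_{12}$ be the upper right $n\times n$ block of $S$, and put
\[
d(R)=n_-(S_{12}).
\]
In the coordinates \eqref{split}, $\cL$ consists of the graphs $p=Xx$ with $X\Lambda+\Lambda^*X<0$. These $X$ form a nonempty open convex cone of positive definite matrices.

Let $(V_1y,V_2y)$ be the new coordinates of $v=(0,y)\in V$, so that $V_1^*V_2=V_2^*V_1$. Computing $v^*JSv$ in both coordinate systems, we get
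\begin{equation}\label{S12}
S_{12}=-2V_1^*V_2 .
\end{equation}
Consider the Hermitian matrix
\[
\Phi(X)=V_1^*(XV_1-V_2)=V_1^*XV_1+\tfrac12S_{12}.
\]
We have $V_2\ker V_1\subset\ker V_1^*$, and equality holds because $V_2$ is injective on $\ker V_1$. It follows that
\[
\ker\Phi(X)=\ker V_1\oplus\ker(XV_1-V_2).
\]
The last summand has dimension $\dim(L\cap V)$, where $L$ is the graph of $X$. Hence exactly $\dim(L\cap V)$ of the eigenvalues $\lambda_1\le\lambda_2\le\dots$ of $\Phi(X)$ on $(\ker V_1)^\perp$ are zero.

Along the flow $X\mapsto e^tX$ these eigenvalues increase strictly, from those of $\frac12S_{12}$ to $+\infty$. So the first $d=d(R)$ of them vanish once on every orbit, and the others are always positive. If $d=0$, then $\cH=\cL$. Otherwise $\cH$ is the disjoint union of the open sets
\[
\{\lambda_1>0\},\qquad\{\lambda_k<0<\lambda_{k+1}\}\quad(0<k<d),\qquad\{\lambda_d<0\}.
\]
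The set $\{\lambda_k=\lambda_{k+1}=0\}$ lies in $\bigcup_{j\ge2}\Sigma_j$. Lemma \ref{flow}, together with \eqref{codim} and \eqref{nplus}, now proves the following.

\begin{theorem}\label{hyp}
If $R$ has no imaginary eigenvalues, then $\cH$ has exactly $d(R)+1$ components. They are simply connected if $\F=\C$, and contractible if $n_+(Q)\le1$.
\end{theorem}

Suppose that $\cR(H)=0$ has a stabilizing solution $H_-$ and an anti-stabilizing solution $H_+$. Writing $v=(x,H_-x)-(x,H_+x)$, we obtain from \eqref{S12} that $d(R)=n_+(H_--H_+)$.

Recall that $(A,Q)$ is \emph{stabilizable} if $\ker Q$ contains no complex eigenvector of $A^*$ whose eigenvalue has nonnegative real part.

\begin{lemma}\label{graph}
If $R$ has no imaginary eigenvalues and $(A,Q)$ is stabilizable, then for all small $\delta>0$ there is a Hermitian $H\in\F^{n\times n}$ with $\cR(H)=-\delta I$ and $A-QH$ Hurwitz.
\end{lemma}

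\begin{proof}
Let $R^\delta$ be the Hamiltonian matrix with $G+\delta I$ in place of $G$. For small $\delta$ its stable subspace is Lagrangian. It suffices to show that this subspace meets $V$ trivially, for it is then the graph of the required $H$.

Suppose that it contains unit vectors $z_k\in V$ for a sequence $\delta_k\downarrow0$. We may assume that $z_k\to z$. Let $z_k(t)=(x_k(t),p_k(t))$ and $z(t)=(x(t),p(t))$ be the corresponding trajectories of $R^{\delta_k}$ and $R$, in the original coordinates. They decay exponentially, uniformly in $k$, and
\[
\frac d{dt}\,z(t)^*Jz_k(t)=\delta_k\,x(t)^*x_k(t).
\]
Since $z^*Jz_k=0$, we get $\int_0^\infty x^*x_k\,dt=0$, and in the limit $x\equiv0$. Then $Qp\equiv0$, $\dot p=-A^*p$, $p(0)\ne0$ and $p(t)\to0$. The vectors $p(t)$ span a nonzero $A^*$-invariant subspace of $\ker Q$ on which $-A^*$ is Hurwitz. This contradicts stabilizability.
\end{proof}

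\section{General case}

We now allow imaginary eigenvalues. After Section 3, the central step is to understand the set $\cS$.

\begin{lemma}\label{toda}
Let $R$ be regular. Then $\cT\subset\cS$, and the inclusion is a homotopy equivalence. In particular, if $\cT$ is empty, so is $\cS$.
\end{lemma}

\begin{proof}
Let $a$ be a real number different from all $\alpha_j$ and $\beta_k$. Denote by $P_a$ and $\Pi_a$ the coordinate projections onto $\{j:\alpha_j>a\}$ and $\{k:\beta_k<a\}$. Put
\[
p_a=U^*P_aU,\qquad\rho_a=\tr(p_a\Pi_a)=\sum_{\alpha_j>a>\beta_k}|u_{jk}|^2 .
\]
There are finitely many distinct functions $\rho_a$, and $\cT$ is the set of their common zeros. Let $W=D_\beta-U^*D_\alpha U$ and $W'=UWU^*$. For $U\in\cT$ we have $p_a\Pi_a=0$, so
\[
W=\int_\R(I-\Pi_a-p_a)\,da\ge0 .
\]
The set $\cT$ does not change when a small positive constant is added to all $\alpha_j$. Hence $W>0$ on $\cT$, that is, $\cT\subset\cS$.

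For a Hermitian $X$ let $\Omega_\alpha(X)$ be the skew-Hermitian matrix with entries $\sgn(\alpha_j-\alpha_k)x_{jk}$, and define $\Omega_\beta$ in the same way. Consider the flow on $U(N)$ given by
\begin{equation}\label{ode}
\dot U=v_1(U)+v_2(U),\qquad v_1=\Omega_\alpha(W')U,\quad v_2=U\Omega_\beta(W).
\end{equation}
If $D_\beta=-D_\alpha$, then $W'(U^T)=W(U)^T$ and hence $v_1(U^T)=v_2(U)^T$. So in the real case the flow preserves the condition $U=U^T$. In both cases the substitution
\begin{equation}\label{sym}
(U,D_\alpha,D_\beta,a)\longmapsto(U^*,-D_\beta,-D_\alpha,-a)
\end{equation}
exchanges $W$ with $W'$ and $v_1$ with $v_2$. It preserves $\rho_a$ and the operator norm $\|p_a\Pi_a\|$.

\emph{Step 1: the least eigenvalue $\lambda$ of $W$ does not decrease.} Let $Wy=\lambda y$ and $X=W'-\lambda I\ge0$. Along $v_1$ we have $\dot W=-U^*[D_\alpha,\Omega_\alpha(W')]U$. The commutator has entries $|\alpha_j-\alpha_k|x_{jk}$, so it equals
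\[
\int_\R(P_aX+XP_a-2P_aXP_a)\,da .
\]
Since $XUy=0$, we obtain
\[
y^*\dot Wy=2\int_\R(P_aUy)^*X(P_aUy)\,da\ge0 .
\]
By \eqref{sym}, along $v_2$ we have $(Uy)^*\dot W'Uy\ge0$. This number equals $y^*\dot Wy$, because $y$ is an eigenvector. The right derivative of $\lambda$ along \eqref{ode} is the minimum of $y^*\dot Wy$ over the unit eigenvectors for $\lambda$, so it is nonnegative.

\emph{Step 2: the functions $\rho_a$ decay.} We drop the subscript $a$. Let $\gamma>0$ be the distance from $a$ to the set of all $\alpha_j$ and $\beta_k$. Decompose $C=D_\beta-aI=C_+-C_-$ into its positive and negative parts, so that $C_+\ge\gamma(I-\Pi)$ and $C_-=-C\Pi\ge\gamma\Pi$. Along $v_1$,
\[
\dot p=U^*[P,\Omega_\alpha(W')]U=pC(I-p)+(I-p)Cp,
\]
because $p$ commutes with $W-C$. Consequently
\begin{align*}
\dot\rho&=-2\tr\bigl(pC_-p(I-\Pi)\bigr)-2\tr(pC_+p\Pi)\\
&\le-4\gamma\tr\bigl(p\Pi p-(p\Pi p)^2\bigr)\le-4\gamma\bigl(1-\|p\Pi\|^2\bigr)\rho .
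\end{align*}
By \eqref{sym}, the final bound holds along $v_2$ too. Moreover, $\|p\Pi\|<1$ on $\cS$. Otherwise the ranges of $p$ and $\Pi$ would share a unit vector $y$, and then $y^*U^*D_\alpha Uy>a>y^*D_\beta y$.

\emph{Step 3.} Every compact subset of $\cS$ lies in a compact set $\{\lambda\ge\lambda_0\}\subset\cS$ with $\lambda_0>0$. By Step 1 this set is forward invariant. By Step 2 all $\rho_a$ tend to zero uniformly on it, and $\cT$ is forward invariant. So the flow carries any compact subset of $\cS$ into any neighbourhood of $\cT$. The compact semialgebraic set $\cT$ is a strong deformation retract of a neighbourhood, by triangulation \cite[Theorem 9.2.1]{BCR}. Hence every map $(D^k,\partial D^k)\to(\cS,\cT)$ of a ball, $k\ge0$, is homotopic as a map of pairs to a map into $\cT$. Whitehead's theorem completes the proof.
\end{proof}

\begin{lemma}\label{model}
The set $\cT_\F$ is nonempty if and only if $s\ge0$. In that case it is connected, and the following hold.

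(a) $\cT_\C$ is an iterated bundle with fibres $S^{2h_1-1},\dots,S^{2h_N-1}$. Its integral cohomology is free, with Poincar\'e polynomial $\prod_{h\ge1}(1+t^{2h-1})^{c_h}$, and $\pi_1(\cT_\C)\cong\Z^{c_1}$.

(b) Let $s\not\equiv0$. The winding numbers of $\det U$ along loops in $\cT_\F$ form the group $2\Z$ if $\F=\R$ and $s(0)=0$, and the group $\Z$ otherwise.
\end{lemma}

\begin{proof}
The first $k$ columns of $U\in\cT_\C$ are orthonormal vectors in $\C^{m_k}$, which forces $h_k\ge1$. From now on let all $h_k\ge1$.

Let $\F=\C$. The $k$th column ranges over the unit sphere in the orthogonal complement of the preceding columns in $\C^{m_k}$. These complements form a stably trivial complex vector bundle of rank $h_k$. Its Euler class, being the top Chern class, is zero, so the Gysin sequence gives the cohomology.

If $h_k=1$, then $U$ splits into diagonal blocks after the $k$th column. Hence $\cT_\C$ is a product of $c_1$ such iterated bundles, in each of which only the last fibre is a circle. Each factor is a trivial circle bundle over a simply connected base. This proves (a). Multiplication of the first column by $e^{it}$ gives a loop with winding number $1$.

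Let $\F=\R$. By Lemma \ref{shift} we may use the description from Section 3: $\cT$ consists of the symmetric unitary matrices with $u_{jk}=0$ for $\alpha_j+\alpha_k>0$. In these terms $s\ge0$ means that $\alpha_k+\alpha_{N+1-k}<0$ for all $k$, and
\[
s(0)=\#\{j:\alpha_j<0\}-\#\{j:\alpha_j>0\}.
\]
We use induction on $N$. For $N=0$ the set is a point. If $\alpha_N<0$, then $s(0)=N$, and $\cT$ is the set $\{gg^T:g\in U(N)\}$ of all symmetric unitary matrices. It is connected and contains the loop $\diag(e^{it},1,\dots,1)$.

Let $\alpha_N>0$, and put $\nu=\#\{j:\alpha_j+\alpha_N<0\}$, so that $1\le\nu<N$. No zero is prescribed in the first $\nu$ rows or columns. Hence the group $U(\nu)$ of the first $\nu$ coordinates acts on $\cT$ by $U\mapsto gUg^T$. The last column of $U$ is a unit vector in $\C^\nu$, and the action multiplies it by $g$.

The matrices with $u_{1N}=u_{N1}=1$ form a copy of the set $\cT'$ associated with $\alpha_2,\dots,\alpha_{N-1}$. This shorter list satisfies the same inequalities and has the same $s(0)$. The action therefore gives a surjective bundle map $U(\nu)\times\cT'\to\cT$ with connected fibre $U(\nu-1)$, and $\det U=-(\det g)^2\det U'$. So $\cT$ is nonempty and connected, and its group of winding numbers is the sum of $2\Z$ and the group of $\cT'$. The induction ends at $N=0$ exactly when $s(0)=0$.
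\end{proof}

Lemmas \ref{shift}, \ref{reduce}, \ref{toda} and \ref{model} combine into the following statement.

\begin{theorem}\label{type}
For arbitrary data over $\F$, the set $\cL$ is homotopy equivalent to $\cT_\F$. It is nonempty if and only if $s\ge0$, and it is then connected. If $s\ge0$ and $\F=\C$, it has the homotopy type of an iterated bundle of odd-dimensional spheres, with one sphere $S^{2h-1}$ for each component interval of $\{s\ge h\}$, $h\ge1$, and its Poincar\'e polynomial is $\prod_{h\ge1}(1+t^{2h-1})^{c_h}$.
\end{theorem}

It remains to remove the solutions at infinity. If $s$ takes a negative value, then $\cH\subset\cL$ is empty.

Suppose that $s\equiv0$. For small $\epsilon>0$ the matrix $R_\epsilon$ is regular and its word is empty, so it has no imaginary eigenvalues. By Lemma \ref{shift}, the conclusions of Theorem \ref{hyp} for $\cH_\epsilon$ hold for $\cH$. In particular
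\begin{equation}\label{d}
d:=d(R_\epsilon)
\end{equation}
does not depend on the small number $\epsilon>0$. It equals $d(R)$ if $R$ itself has no imaginary eigenvalues.

Now suppose that $s\ge0$ and $s\not\equiv0$. By Lemma \ref{shift} we may assume that $R$ is regular; the shift does not increase $n_+(Q)$. Complete $e_j,e_k'$ by vectors from the complex span of $E^s\oplus E^u$ to a basis of $\C^{2n}$ in which $K=\diag(I_n,-I_n)$. Every Lagrangian subspace $L$, complexified if necessary, is then $\{(U_Ly,y)\}$ with $U_L\in U(n)$. The unitary matrix $\Theta_L=U_V^*U_L$ has the eigenvalue $1$ with multiplicity $\dim(L\cap V)$. Consider the covering space
\[
\widetilde\cL=\{(L,\theta)\in\cL\times\R:\det\Theta_L=e^{i\theta}\}.
\]

List all real arguments of the eigenvalues of $\Theta_L$, with multiplicities, as a nondecreasing sequence $(\theta_j)_{j\in\Z}$, so that $\theta_{j+n}=\theta_j+2\pi$. Shifting the index by one changes $\theta_1+\dots+\theta_n$ by $2\pi$. We fix the index by requiring this sum to be $\theta$. The $\theta_j$ are then continuous functions on $\widetilde\cL$. A point of $\cH$ has exactly one lift with $\theta_0<0<\theta_1$, and the other points of $\cL$ have none. This gives a homeomorphism
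\begin{equation}\label{slab}
\cH\cong\{\theta_0<0<\theta_1\}\subset\widetilde\cL .
\end{equation}

The matrices $e^{-tR}$ preserve the forms $J$ and $M$. So they define a flow on $\cL$, which lifts to $\widetilde\cL$. For a trajectory $z=(U_Ly,y)$ of $\dot z=-Rz$ we have
\[
y^*U_L^*\dot U_Ly=z^*K\dot z=-iz^*Mz .
\]
Hence $\dot\Theta_L=i\Theta_LC$ with $C>0$. Each analytic branch of the arguments has derivative $v^*Cv>0$, where $v$ is a unit eigenvector. So all $\theta_j$ are strictly increasing along the flow.

We claim that $\theta\to\pm\infty$ as $t\to\pm\infty$. We have $\dot\theta=\tr C\ge\|\dot\Theta_L\|$. If $\theta$ were bounded in one direction, the orbit would have finite length in that direction and would converge to an $R$-invariant Lagrangian subspace. If $R_1$ is the restriction of $R$ to this subspace, the spectrum of $R$ is the union of those of $R_1$ and $-R_1^*$. As $N\ge1$, the matrix $R_1$ would have an imaginary eigenvalue. Its eigenvector would be $K$-neutral, contrary to regularity. This proves the claim.

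Since $|\theta_j-\theta/n|\le2\pi$ for $j=0,1$, both $\theta_0$ and $\theta_1$ vanish on every orbit. The set $\{\theta_0=\theta_1=0\}$ lies over $\bigcup_{k\ge2}\Sigma_k$. By \eqref{codim}, \eqref{nplus}, \eqref{slab} and Lemma \ref{flow}, the spaces $\cH$ and $\widetilde\cL$ have the same number of components. They have the same fundamental groups if $\F=\C$, and the same homotopy type if $n_+(Q)\le1$.

Let $w:\pi_1(\cL)\to\Z$ be the winding number of $\det\Theta_L$. As $\cL$ is connected, the components of $\widetilde\cL$ correspond to the elements of $\Z/\operatorname{im}w$, and each has fundamental group $\ker w$. For $L=L_0\oplus L_U$ the determinant $\det\Theta_L$ is a constant multiple of $\det U$. So $\operatorname{im}w$ is the group found in Lemma \ref{model}(b), and for $\F=\C$ we get $\ker w\cong\Z^{c_1-1}$.

Finally, if $n_+(Q)\le1$, then $s\le1$ by \eqref{nplus}, so all $h_k=1$ and $N=c_1$. In this case $\cT_\F$ consists of diagonal matrices. It is a torus of dimension $c_1$ for $\F=\C$ and $\lceil c_1/2\rceil$ for $\F=\R$. Since $w\ne0$, each component of $\widetilde\cL$ is homotopy equivalent to a torus of dimension one less. We have proved the main result.

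\begin{theorem}\label{main}
Let $A$, $G=G^*$, $Q=Q^*$ be arbitrary matrices in $\F^{n\times n}$. The number of connected components of the solution set $\cH$ of \eqref{ric} is given by table \eqref{table}, with $d$ as in \eqref{d}. Moreover:

(a) If $s\equiv0$, the components are simply connected when $\F=\C$, and contractible when $n_+(Q)\le1$.

(b) Let $s\ge0$ and $s\not\equiv0$, and let $c_1$ be the number of component intervals of $\{s>0\}$. If $\F=\C$, then $\pi_1(\cH)\cong\Z^{c_1-1}$. If $n_+(Q)\le1$, each component is homotopy equivalent to a torus, of dimension $c_1-1$ for $\F=\C$ and $\lceil c_1/2\rceil-1$ for $\F=\R$.
\end{theorem}

In particular, a real inequality with a complex solution also has a real one. Since $\cH$ is not convex, this does not follow by taking real parts.

For $\F=\C$ the invariants $s$ and $d$ do not determine the higher homotopy groups of $\cH$. Take $n=2$ and $G=I$. For $A=0$ and $Q=I$ we have $s\equiv0$ and $d=2$, and the component of indefinite solutions deformation retracts onto the $2$-sphere $\{H^2=I,\ \tr H=0\}$. For $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $Q=\diag(0,1)$ we have $H_--H_+=2\sqrt3\,I$. So again $s\equiv0$ and $d=2$, but now all components are contractible.

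We turn to stabilizing solutions.

\begin{theorem}\label{stab}
Over either field, \eqref{ric} has a stabilizing solution if and only if $s\ge0$ and $(A,Q)$ is stabilizable. It has an anti-stabilizing solution if and only if $s\ge0$ and $(-A,Q)$ is stabilizable. It has both if and only if $s\ge0$ and $(A,Q)$ is controllable.
\end{theorem}

\begin{proof}
The substitution $(A,H)\mapsto(-A,-H)$ preserves $\cR(H)$ and reverses the sign of $A-QH$. In view of Theorem \ref{main} and the Hautus test, it suffices to prove the first statement. Necessity is clear from Theorem \ref{main}.

Let $s\ge0$ and let $(A,Q)$ be stabilizable. We first find a Hermitian $H_1$, not necessarily a solution, with $A-QH_1$ Hurwitz. In a suitable orthonormal basis $Q=\diag(Q_1,0)$ with $Q_1$ invertible. The pair of blocks $(A_{22},A_{21})$ is stabilizable by the Hautus test, so $A_{22}-A_{21}F$ is Hurwitz for some $F$ over $\F$. Put
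\[
H_1=t\begin{pmatrix}Q_1^{-1}&Q_1^{-1}F\\ F^*Q_1^{-1}&0\end{pmatrix}.
\]
In the variables $(x_1+Fx_2,\,x_2)$ the matrix $A-QH_1$ becomes
\[
\begin{pmatrix}\hat A_{11}-tI&\hat A_{12}\\ A_{21}&A_{22}-A_{21}F\end{pmatrix},
\]
where $\hat A_{11}$ and $\hat A_{12}$ do not depend on $t$. It is Hurwitz for large $t$.

The determinant of the operator $X\mapsto X(A-QH)+(A-QH)^*X$ on $\C^{n\times n}$ is a polynomial in the real coordinates of $H$. It is nonzero at $H_1$, and hence at some point $H_0$ of the nonempty open set $\cH$. Then $A_0=A-QH_0$ has no imaginary eigenvalues.

Replace $G$ by $G-\cR(H_0)$. The new Hamiltonian matrix leaves the graph of $H_0$ invariant, and its eigenvalues are those of $A_0$ and $-A_0^*$. Lemma \ref{graph} applies to it. It yields $H$ with $A-QH$ Hurwitz and $\cR(H)=\cR(H_0)-\delta I<0$.
\end{proof}

\section{A Numerical Example}

We return to the example of \cite{Ki}, in which $Q=B\Gamma^{-1}B^*$, $\Gamma=\diag(-10,\,0.1)$ and
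\[
A=\begin{pmatrix}1&-1&1\\0&1&1\\0&0&1\end{pmatrix},\quad
B=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\quad
G=\begin{pmatrix}6&-2&-2\\-2&-3&-2\\-2&-2&-3.9\end{pmatrix}.
\]
The eigenvalues of $R$, computed there, are approximately $\pm1.5866i$, $\pm6.0506i$ and $\pm1.7964$. Direct calculation gives
\[
\pi(0)=\begin{pmatrix}3&-19\\-19&21.2\end{pmatrix},\qquad
\pi(3i)=\begin{pmatrix}-9.96&-0.424+0.048i\\-0.424-0.048i&-0.238\end{pmatrix}.
\]
The first matrix is indefinite and the second is negative definite. By \eqref{popov}, $s(0)=0$ and $s(\pm3)=1$. Hence $s=1$ on the two intervals $1.5866<|\omega|<6.0506$, and $s=0$ elsewhere. The word is $+-+-$, $c_1=2$ and $n_+(Q)=1$.

One solution is exhibited in \cite{Ki}. By Theorem \ref{main}, the real solutions form exactly two components, both contractible. The complex solutions form a connected set with the homotopy type of a circle. So there are pairs of real solutions that can be joined by a path of complex solutions, but not by a path of real ones. The pair $(A,Q)$ is controllable, and Theorem \ref{stab} provides real stabilizing and anti-stabilizing solutions.

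\section{Conclusion}

The function $s$, whose sign decides the solvability of the strict Riccati inequality, also determines the homotopy type of the solution set completed at infinity. Together with the integer $d$, needed only when $s\equiv0$, it determines the number of components of the solution set itself, over both fields. Stabilizing solutions require only stabilizability in addition. We have not treated nonstrict inequalities or the side condition $H>0$, and we have not determined the higher homotopy groups of $\cH$ when $n_+(Q)\ge2$.

\end{document}
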